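# Input-to-State Safety Under Delay: A Barrier Condition That Is Necessary and Sufficient Up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, when a system with input disturbances can be kept in a compact set by a controller that acts with a small known delay. The system is control-affine, and is either real analytic or smooth with the strong accessibility rank condition. The control and the disturbance have known norm bounds, the second no larger than the first. We add Lie bracket terms to the robust barrier inequality and require a clearance shaped like a sub-Riemannian ball. If any controller, with arbitrary memory, is safe with delay $\tau$, then this delay-free condition holds on a closed set with parameter $c\tau$. Conversely, the condition with parameter $\tau$ yields a sampled controller that is safe with delay $c\tau$. Each direction gives up an arbitrarily small part of the disturbance bound. The constant $c$ depends on that part, but not on the delay or on the choice of set within a fixed compact region. Under the rank condition the certificate can be a maximum of finitely many quadratics, which gives a converse theorem for input-to-state safety. For fully actuated systems of order $r$, a position error $\epsilon$ is equivalent, in the same sense, to a delay $\epsilon^{1/r}$.

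## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into an inequality on the control input [2]. Kolathaya and Ames [1] extended them to input disturbances through *input-to-state safety* (ISSf): the state may leave the safe set, but it remains within a buffer around it. Their motivation came from experiments in which sensing errors and delays caused lane departures and collisions, and they observed that no theory estimated the buffer that such systems need.

Many sufficient conditions have followed. They cover disturbances [3], delays [4], [5] and state estimation errors [6]–[8]. Each analyzes one design and one given barrier function, so none says whether another controller could manage with a much smaller buffer.

The known converse theorems do not settle this either. Those in [9]–[11] concern a fixed closed loop that is assumed safe under perturbations in *every* direction of the state space. Those in [12] assume exact state feedback and no disturbance. For discrete-time linear systems, the delayed problem reduces exactly to a problem for the predicted state [13]. That reduction uses superposition. In a nonlinear system the prediction error depends on the recent input history, so the controller's information is infinite-dimensional.

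Our objective is a delay-free condition on the original state space that is necessary as well as sufficient. For controls $|u|\le\bar u$, disturbances $|d|\le\delta$ and a smooth function $h$, it reads

$$L_fh+(\bar u-\delta)|L_gh|-\sum_{2\le |I|\le s}\tau^{|I|-1}|L_{X_I}h|\ \ge\ -\alpha(h),$$

where the $X_I$ are iterated Lie brackets of $f$ and the columns of $g$. In addition, a ball generated by these brackets must fit between the certified set and the unsafe states.

We prove that this condition, in its form for closed sets, describes what all controllers with a small delay can achieve. The description is exact up to a constant factor in $\tau$ and an arbitrarily small change in $\delta$. It holds on compact sets for every analytic system, and for every smooth system with the rank condition. Brackets appear because the disturbance acts unobserved for a time $\tau$, during which it can move the state in bracket directions.

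Several tools are borrowed. The balls are those of Nagel, Stein and Wainger [14]. Perturbing an input to obtain a controllable linearization is due to Coron [15] and Sontag [16], and lifting a path to the input space is Sussmann's continuation method [17]. Absorbing general perturbations into a control is the idea behind the inner pair condition [18]. The sufficiency proof uses control with a guide [19]. What is new, to our knowledge, is the two-sided characterization, with constants that are uniform over constraint sets and controllers.

Section II prepares two lemmas on brackets, and Section III defines ISSf under delay. Section IV proves the characterization. Section V treats sensing errors and gives examples.

## II. Preliminary on Lie brackets

Consider the system

$$\dot x=f(x)+g(x)(u+d),\qquad |u|\le\bar u, \tag{1}$$

where $f$ and the columns $g_1,\dots,g_m$ of $g$ are smooth on $\mathbb R^n$. Fix a compact set $\Omega$ and two disturbance bounds $0\le\delta'<\delta\le\bar u$.

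**Notation.** The Euclidean norm is $|\cdot|$, and $[X,Z]=DZ\,X-DX\,Z$. Put $X_0=f$ and $X_i=g_i$. A *word* $I$ is a nonempty string of letters from $\{0,\dots,m\}$ whose last letter is not $0$. Its length is $|I|$, and $X_{iI}=[X_i,X_I]$. Let $\mathcal I$ be the set of words of length at most $s$, and let $\mathcal I'\subset\mathcal I$ consist of those of length at least two.

We write $E:\mathbb R^m\to\mathbb R^{\mathcal I}$ for the embedding into the coordinates of length one. On $\mathbb R^{\mathcal I}$ we use the norm
$$\|a\|=\max\{|E^Ta|,\ \max_{I\in\mathcal I'}|a_I|\}.$$
*Constants* may depend on $f,g,s,\Omega,\bar u,\delta,\delta'$. They never depend on the delay, the constraint set or the controller.

**Assumption 1.** *There is an $s\ge1$ such that, near $\Omega$, every $X_I$ with $|I|=s+1$ is a combination of the $X_J$, $J\in\mathcal I$, with smooth coefficients.*

This assumption is in force throughout.

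**Remark 1.** Assumption 1 holds if the $X_I(x)$, $I\in\mathcal I$, span $\mathbb R^n$ at each $x\in\Omega$. We call this the *rank condition*. The assumption also holds, for some $s$, for every real analytic system. Indeed, the ring of germs of analytic functions along a compact cube is Noetherian [20], so the modules generated by the words of length at most $k$ stabilize as $k$ grows.

### A. Bracket balls

For $\tau>0$ put $Y_\tau(x)a=\sum_{I\in\mathcal I}\tau^{|I|}a_IX_I(x)$.

**Definition 1.** *Let $\varrho_\tau(x,z)\in[0,\infty]$ be the infimum of $\sup_\sigma\|a(\sigma)\|$ over the piecewise continuous $a:[0,1]\to\mathbb R^{\mathcal I}$ that steer*
$$\gamma'=Y_\tau(\gamma)a \tag{2}$$
*from $x$ to $z$. The **bracket ball** is $\mathcal B_\tau(x)=\{z:\varrho_\tau(x,z)<1\}$.*

Reversing and concatenating paths shows that $\varrho_\tau$ is symmetric and obeys the triangle inequality. Also,

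$$\varrho_\tau\le\lambda\,\varrho_{\lambda\tau}\qquad(0<\lambda\le1). \tag{3}$$

For $x\in\Omega$ and small $\tau$, the ball $\mathcal B_\tau(x)$ has Euclidean radius $O(\tau)$. Under the rank condition, following a straight segment gives

$$\varrho_\tau(x,z)\le C\tau^{-s}|x-z| \tag{4}$$

for $x\in\Omega$, $z$ near $x$ and $\tau\le1$.

Fix a compact neighborhood $\Omega'$ of $\Omega$ inside the region where Assumption 1 holds. Every auxiliary curve below is joined to $\Omega$ by a bounded number of curves of length $O(\tau)$. We always take $\tau\le\tau_0$, where the constant $\tau_0\le1$ is so small that these curves lie in $\Omega'$.

With time measured in units of $\tau$, consider the extended system

$$x'=\tau f(x)+Y_\tau(x)b,\qquad \|b\|\le 2\bar u+2. \tag{5}$$

For $b=E(u+d)$ this is (1).

By the Jacobi identity, $[X_J,X_I]$ is an integer combination of fields whose words have length $|J|+|I|$. By Assumption 1 and induction, a field whose word is longer than $s$ is a smooth combination of those indexed by $\mathcal I$. Hence, for constant vectors $a$ and $b$,

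$$[\tau f+Y_\tau b,\ Y_\tau a]=Y_\tau A_\tau(x,b)a. \tag{6}$$

The matrix $A_\tau$ is affine in $b$, smooth in $x$ and polynomial in $\tau$. In particular it is bounded uniformly in $\tau\le1$. We choose it so that

$$A_\tau(x,Ev)=N(v)+O(\tau), \tag{7}$$

where $N(v)e_I=e_{0I}+\sum_{i=1}^m v_ie_{iI}$ if $|I|<s$, and $N(v)e_I=0$ if $|I|=s$.

**Lemma 1.** *(a) Let $x(t,\sigma)$ solve (5) with input $b(t,\sigma)$, where $x(0,\sigma)$ and $b(\cdot,\sigma)\in L^\infty$ are continuous and piecewise $C^1$ in $\sigma$. If $\partial_\sigma x=Y_\tau(x)a$ at $t=0$, then the same holds for all $t$, with $a$ given by*
$$\partial_ta=-A_\tau(x,b)a+\partial_\sigma b. \tag{8}$$

*(b) There is a constant $K$ with the following property. If $x,\tilde x$ solve (5) with inputs $b,\tilde b$, and $\varrho_\tau(x(t_0),\tilde x(t_0))\le1$, then for $|t-t_0|\le1$,*
$$\varrho_\tau(x(t),\tilde x(t))\le e^{K|t-t_0|}\Big(\varrho_\tau(x(t_0),\tilde x(t_0))+|t-t_0|\,\|b-\tilde b\|_\infty\Big). \tag{9}$$
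*With another $K$, this also holds for the distance built from any other fixed norm on $\mathbb R^{\mathcal I}$.*

*Proof.* Let $Z=\tau f+Y_\tau b$. The derivative $\eta=\partial_\sigma x$ solves $\eta'=DZ\,\eta+Y_\tau\partial_\sigma b$. By (6) and (8), $Y_\tau(x)a$ solves the same linear equation, which proves (a).

For (b), join the two states at $t_0$ by a nearly optimal path and interpolate the inputs linearly. By (a), the states at time $t$ are joined by a path of the form (2). Grönwall's inequality for (8) bounds its coefficients. ∎

### B. Filling a ball with small disturbances

Let $\Phi_\tau(z,v)$ be the state of (5) at time $1$, starting from $z$ with $b=Ev$. The next lemma must hold uniformly over all measurable inputs, since nothing will be known about the controller that produces them.

**Lemma 2.** *Let $0<\theta\le\bar u/3$. There are $\kappa\in(0,1]$ and $\tau_0>0$ such that every measurable $v^0:[0,1]\to\mathbb R^m$ with $|v^0|\le\bar u$ has a companion $v^*$, with $\|v^*-v^0\|_\infty\le\theta$, that has the following property. If $\tau\le\tau_0$, $z\in\Omega$ and $\varrho_\tau(\Phi_\tau(z,v^*),z')<\kappa$, then $z'=\Phi_\tau(z,v)$ for some $v$ with $\|v-v^*\|_\infty\le\theta$.*

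*Proof.* Let $\Psi(t)$ be the transition matrix of $a'=-N(v)a$ from time $t$ to time $1$, and put
$$\Gamma(v)=\int_0^1\Psi(t)EE^T\Psi(t)^T\,dt .$$

*Step 1: one input with an invertible Gramian.* Choose disjoint countable dense sets $Q_1,\dots,Q_m\subset(0,1)$. Let $\omega_i$ be bounded and increasing, with jumps exactly on $Q_i$.

Suppose that $\Gamma(\omega)\phi^1=0$, and put $\phi(t)=\Psi(t)^T\phi^1$. Then $\phi_I\equiv0$ for $|I|=1$, and
$$\phi_I'=\phi_{0I}+\sum_{i=1}^m\omega_i\phi_{iI}\qquad(|I|<s).$$
If $\phi_I\equiv0$, the right side vanishes almost everywhere. Comparing its one-sided limits at a point of $Q_i$ shows that $\phi_{iI}$ vanishes there. By continuity $\phi_{iI}\equiv0$ for $i\ge1$, and then $\phi_{0I}\equiv0$. Induction on $|I|$ gives $\phi\equiv0$. Thus $\det\Gamma(\omega)>0$.

*Step 2: uniformity.* The matrix $N(v)$ is affine in $v$ and raises word length, so the Peano–Baker series for $\Psi$ terminates. Therefore
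$$\pi(\lambda)=\det\Gamma\big(v^0+\lambda(\omega-v^0)\big)$$
is a nonnegative polynomial of degree at most $2(s-1)|\mathcal I|$, and $\pi(1)=\det\Gamma(\omega)$.

Put $\lambda_0=\theta/(\bar u+\|\omega\|_\infty)$. Equivalence of norms on polynomials of this degree gives $\pi(1)\le C\max_{[0,\lambda_0]}\pi$, with $C$ independent of $v^0$. Define $v^*=v^0+\lambda(\omega-v^0)$ with a maximizing $\lambda\in[0,\lambda_0]$. Since $\Gamma(v^*)$ is bounded, we obtain $\Gamma(v^*)\succeq2\gamma_0\,\mathrm{Id}$, with $\gamma_0>0$ independent of $v^0$.

*Step 3: lifting.* Define $\tilde\Psi$ and $\tilde\Gamma$ in the same way, with $N(v)$ replaced by $A_\tau(x,Ev)$ along the solution from $z$. By (7), there are $\theta_1\in(0,\theta]$ and $\tau_0>0$, independent of $v^0$ and $z$, such that $\tilde\Gamma\succeq\gamma_0\,\mathrm{Id}$ whenever $\|v-v^*\|_\infty\le\theta_1$ and $\tau\le\tau_0$.

On this set of inputs, the operator $P(v)a=E^T\tilde\Psi(\cdot)^T\tilde\Gamma^{-1}a$ maps into $L^\infty$. It is Lipschitz in $v$, and its norm has a uniform bound $K_1$. Lemma 1(a) gives
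$$D_v\Phi_\tau(z,v)\,P(v)a=Y_\tau(\Phi_\tau(z,v))\,a .$$

Set $\kappa=\min\{1,\theta_1/K_1\}$, and let $a(\sigma)$ steer (2) from $\Phi_\tau(z,v^*)$ to $z'$ with $\sup\|a\|<\kappa$. The equation $dv/d\sigma=P(v)a(\sigma)$, $v(0)=v^*$, has a solution in $L^\infty$ for $\sigma\in[0,1]$, and it stays within $\theta_1$ of $v^*$. The curve $\Phi_\tau(z,v(\sigma))$ solves (2) with the same $a$ and the same initial point. By uniqueness it ends at $z'$. ∎

## III. Preliminary on input-to-state safety under delay

In [1], a set $\mathcal C=\{h_0\ge0\}$ is ISSf if an inflated set $\{h_0\ge-\gamma(\|d\|_\infty)\}$ is forward invariant. To compare arbitrary controllers, we fix the disturbance bound and ask only that trajectories stay in a given closed set $\mathcal S\subset\Omega$. The case of a buffer $B$ is $\mathcal S=\{x\in\Omega:h_0(x)\ge-B\}$.

**Definition 2.** *A **controller with delay $\tau$** maps continuous state signals to measurable inputs with $|u|\le\bar u$, so that for every $t\ge0$ the input on $[0,t+\tau)$ depends only on the state on $[0,t)$.*

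*The set $\mathcal V(\delta,\tau)$ consists of the points $x_0$ for which some such controller keeps (1) in $\mathcal S$ for all time, for every $x(0)\in\mathcal B_\tau(x_0)$ and every measurable $d$ with $|d|\le\delta$.*

The controller may be discontinuous, may have unlimited memory and may depend on $x_0$. We call its closed-loop solutions, for these initial states and disturbances, *runs*. The initial ball gives the controller the same order of uncertainty at time zero that the delay causes later.

The following example shows that bounding the prediction error does not give the buffer.

**Example 1.** Let $0<\delta<\bar u$, and consider
$$\dot x_1=u+d,\qquad \dot x_2=x_1^2-x_2^3,\qquad \mathcal S=[-1,1]\times[-1,B]. \tag{10}$$
Without delay, an ideal sliding mode holds the state at the origin, so $B=0$ suffices. Starting at the origin, the state moves by $O(\tau)$ during one delay period, and $x_2$ moves by only $O(\tau^3)$. Nevertheless, Example 2 will show that the smallest achievable buffer has order $\tau^{2/3}$.

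## IV. Bracket control barrier functions

Define
$$H_{\delta,\tau}(x,p)=p^Tf(x)+(\bar u-\delta)|p^Tg(x)|-\sum_{I\in\mathcal I'}\tau^{|I|-1}|p^TX_I(x)|. \tag{11}$$
A vector $p$ is an *inward normal* to a closed set $\mathcal W$ at $x$ if, for some $\lambda>0$, $x$ is a nearest point of $\mathcal W$ to $x-\lambda p$.

**Definition 3.** *A closed set $\mathcal W$ is a **$(\delta,\tau)$-barrier set** if, for every $x\in\mathcal W$ and every inward normal $p$ at $x$,*
$$\mathcal B_\tau(x)\subset\mathcal S,\qquad H_{\delta,\tau}(x,p)\ge0. \tag{12}$$

*Let $h=\max_jh_j$ for finitely many $C^1$ functions, and call $j$ active at $x$ if $h_j(x)=h(x)$. The function $h$ is a **$(\delta,\tau)$-bracket CBF** if:*

1. *$\mathcal B_\tau(x)\subset\mathcal S$ whenever $h(x)\ge0$;*
2. *the active gradients are nonzero on $\{h=0\}$;*
3. *for some extended class $\mathcal K$ function $\alpha$, all $x$ near $\{h\ge0\}$ and all active $j$,*
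$$H_{\delta,\tau}(x,\nabla h_j(x))\ge-\alpha(h(x)). \tag{13}$$

If $h$ is a bracket CBF, then $\{h\ge0\}$ is a barrier set. Indeed, an inward normal at a boundary point is also an inward normal to $\{h_j\ge0\}$ for an active $j$, so it is a nonnegative multiple of $\nabla h_j$. Note also that a barrier set remains one when $\delta$ or $\tau$ is decreased.

**Remark 2.** Without the bracket terms, (13) is the robust CBF inequality of [3]. The ISSf-CBF inequality of [1] implies it on the boundary of the inflated set, because $|L_gh|^2+\delta^2/4\ge\delta|L_gh|$. Maxima of barrier functions were studied in [21].

### A. Necessity

**Theorem 1.** *There are constants $c,\tau_0>0$ such that, for every closed $\mathcal S\subset\Omega$ and $0<\tau\le\tau_0$, the set $\mathcal V(\delta,\tau)$ is contained in a $(\delta',c\tau)$-barrier set.*

*Proof.* Put $T=\tau/2$ and $\theta=(\delta-\delta')/3$. Measure time in units of $T$, use (5) at scale $T$, and write $\varrho=\varrho_T$. Take $\kappa$ from Lemma 2, and set
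$$L=e^K,\qquad \kappa'=\frac{\kappa}{4L},\qquad c=\frac{\kappa'}2 .$$
Fix a safe controller for each $x_0\in\mathcal V(\delta,\tau)$. Its input on $[0,k+2)$ is determined by the state on $[0,k)$.

*Step 1: balls of states that receive the same input.* Call $(\bar x,\tilde u)$ a *node* if, for one of these controllers and some integer $k\ge0$, every $z$ with $\varrho(z,\bar x)<\kappa$ is the state at time $k$ of a run whose input on $[k,k+1)$ is $\tilde u$. All such $z$ lie in $\mathcal S$. By (3), each $x_0\in\mathcal V(\delta,\tau)$ forms a node with its initial input.

Given a node, put $v^0=\big(1-(\delta'+\theta)/\bar u\big)\tilde u$, and let $v^*$ be its companion from Lemma 2. Then
$$|v^*|\le\bar u-\delta',\qquad |v-\tilde u|\le\delta\ \text{ whenever }\ \|v-v^*\|_\infty\le\theta. \tag{14}$$

Take $z$ with $\varrho(z,\bar x)<\kappa$, and fix a corresponding run up to time $k$. This run already determines the input $\tilde u^+$ on $[k+1,k+2)$, whatever the disturbance does next. By Lemma 2 and (14), admissible disturbances $d=v-\tilde u$ on $[k,k+1)$ reach every point at distance less than $\kappa$ from $\Phi_T(z,v^*)$. Hence $(\Phi_T(z,v^*),\tilde u^+)$ is again a node.

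*Step 2: the set.* An *arc* of the node $(\bar x,\tilde u)$ is a solution $\zeta$ of (5) on $[0,1]$ such that
$$\varrho(\zeta(0),\bar x)\le L\kappa',\qquad b=Ev^*+\beta,\qquad \|\beta\|_\infty\le\kappa'.$$
By (9), $\varrho\big(\zeta(1),\Phi_T(\zeta(0),v^*)\big)\le L\kappa'$. Step 1 then shows that $\zeta(1)$ is the initial point of arcs of another node. So from any point of any arc we can continue along arcs forever, with any $\beta$ bounded by $\kappa'$.

Let $\mathcal W$ be the closure of the union of all arcs. It contains $\mathcal V(\delta,\tau)$.

*Step 3: clearance.* Let $z'\in\mathcal B_{c\tau}(\zeta(t))$ for an arc $\zeta$. Since $c\tau=\kappa'T$, inequality (3) gives $\varrho(z',\zeta(t))<\kappa'$. Solve (5) backward from $z'$ at time $t$, with input $Ev^*$, to a point $z$ at time $0$. By (9), $\varrho(z,\zeta(0))\le2L\kappa'$, so $\varrho(z,\bar x)\le3L\kappa'<\kappa$.

Thus $z$ is the state of a run whose next input is $\tilde u$. The admissible disturbance $v^*-\tilde u$ carries that run to $z'$, and so $z'\in\mathcal S$. The inclusion $\mathcal B_{c\tau}(x)\subset\mathcal S$ extends to all $x\in\mathcal W$, because $\mathcal S$ is closed and solutions of (2) depend continuously on the initial point.

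*Step 4: the inequality.* Suppose that $H_{\delta',c\tau}(x,p)<0$ for an inward normal $p$ at $x\in\mathcal W$. After scaling $p$, the point $x$ is nearest in $\mathcal W$ to $z=x-p$. For $I\in\mathcal I'$ put $w_I=-\operatorname{sign}(p^TX_I(x))$ and $\beta_I=(\kappa')^{|I|-1}w_I$, and let $E^T\beta=0$. In the original time, arcs with this $\beta$ satisfy
$$\dot\zeta=f+gv^*+\sum_{I\in\mathcal I'}(c\tau)^{|I|-1}w_IX_I .$$

By (14) and continuity, there is an $\eta>0$ such that $\frac{d}{dt}|\zeta-z|^2\le-\eta$ while $\zeta$ is in a fixed neighborhood of $x$. Speeds are bounded, so arcs continued from points close to $x$ remain in that neighborhood for a fixed positive time. If the starting point is close enough to $x$, they come strictly closer to $z$ than $x$ is. This is a contradiction. ∎

### B. Sufficiency

We use the viability theorem [22, Ch. 4, Thm. 2.10] in the following form. Let $\mathcal W$ be compact, let $F$ and $g$ be smooth, and let $V$ be compact and convex. Suppose that $\max_{v\in V}p^T(F(x)+g(x)v)\ge0$ for every inward normal $p$ at every $x\in\mathcal W$. Then from each point of $\mathcal W$, some measurable $v(t)\in V$ keeps $\dot x=F+gv$ in $\mathcal W$.

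**Theorem 2.** *There are constants $\mu,c_1,c,\tau_0>0$ such that the following holds for every closed $\mathcal S\subset\Omega$, every $0<\tau\le\tau_0$ and every $(\delta,\tau)$-barrier set $\mathcal W$.*

*(a) Suppose that estimates $\hat x_k$ arrive at the times $t_k=k\mu\tau$, with $\hat x_0\in\mathcal W$ and $\varrho_\tau(\hat x_k,x(t_k))\le c_1$. Then a controller that holds $u$ constant between these times keeps (1) in $\mathcal S$ for all $|d|\le\delta'$.*

*(b) $\mathcal W\subset\mathcal V(\delta',c\tau)$.*

*(c) Under the rank condition, the controller in (b) also tolerates errors of size $c\tau^s$ in the initial and measured states, together with an arbitrary disturbance of size $c\tau^{s-1}$ added to $\dot x$.*

*Proof.* (a) Measure time in units of $\tau$. Let $\varrho_*$ be the distance built from the norm
$$\|a\|_*=\max\{|E^Ta|/\delta,\ \max_{I\in\mathcal I'}|a_I|\}.$$
It agrees with $\varrho_\tau$ up to constant factors. Define $\vartheta>0$ by $\delta'/\delta=1-4\vartheta$.

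We choose $\mu$ below, and then take $c_1$ so small that the estimation errors are at most $\vartheta\mu$ in $\varrho_*$. For use in (c), we let the true input of (5) be $E(u+d)+\beta$, with $\|\beta\|\le c_1$. We also take $c_1\le1$ so small that $\|\beta\|_*\le\vartheta$.

The controller keeps a guide point $\xi_k\in\mathcal W$ with $\varrho_*(\xi_k,\hat x_k)<\mu$, starting from $\xi_0=\hat x_0$. At step $k$ it picks a path $\gamma'=\mu Y_\tau(\gamma)a^0(\sigma)$ from $\xi_k$ to $\hat x_k$, with $\|a^0\|_*\le1$. Write
$$\int_0^1a^0\,d\sigma=E\nu+w,\qquad E^Tw=0 .$$
Then $|\nu|\le\delta$ and $|w_I|\le1$. By (12) and the viability theorem, some $v$ with $|v|\le\bar u-\delta$ keeps the solution $\xi$ of (5) from $\xi_k$, with input $Ev+w$, in $\mathcal W$ on $[0,\mu]$. Let $\bar v$ be the mean of $v$ on that interval. The controller sets
$$u=\bar v-\nu,\qquad \xi_{k+1}=\xi(\mu). \tag{15}$$
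This input obeys $|u|\le\bar u$.

Let $\hat x(t)$ solve (5) from $\hat x_k$ with input $Eu$. Connect $\xi$ to $\hat x$ by the solutions that start at $\gamma(\sigma)$ and have input
$$b(t,\sigma)=E\big(v(t)+\sigma(\bar v-v(t))\big)+w-\int_0^\sigma a^0 .$$
Equation (8), with initial value $\mu a^0(\sigma)$, gives
$$a(t,\sigma)=(\mu-t)a^0(\sigma)+E\int_0^t(\bar v-v)+O(\mu^2).$$
Both explicit terms vanish at $t=\mu$. Hence, for a constant $K_2$ independent of $\mu$,
$$\varrho_*(\xi(t),\hat x(t))\le K_2\mu,\qquad \varrho_*(\xi(\mu),\hat x(\mu))\le K_2\mu^2 .$$
By (9), the true state satisfies
$$\varrho_*(\hat x(t),x(t))\le e^{K\mu}\big(\vartheta\mu+(1-4\vartheta)\mu+\vartheta\mu\big)=e^{K\mu}(1-2\vartheta)\mu .$$
Adding the next estimation error, we obtain
$$\varrho_*(\xi_{k+1},\hat x_{k+1})\le\mu\big(K_2\mu+e^{K\mu}(1-2\vartheta)+\vartheta\big).$$

For small $\mu$ this is less than $\mu$, which closes the induction. For small $\mu$ we also have $\varrho_\tau(\xi(t),x(t))<1$ throughout. Therefore $x(t)\in\mathcal B_\tau(\xi(t))\subset\mathcal S$.

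(b) Take $c<\mu$ and $\hat x_0=x_0$. By (3), the initial error is less than $c$ in $\varrho_\tau$. For $k\ge1$, compute $\hat x_k$ by integrating (1) from $x(t_k-c\tau)$, with the applied input and $d=0$. By (9) the error is $O(c)$. So (a) applies when $c$ is small.

(c) By (4), the additional state errors are $O(c)$ in $\varrho_\tau$. By the rank condition, the added disturbance enters (5) as $Y_\tau\beta$ with $\|\beta\|=O(c)$. Hence the argument for (b) still applies. ∎

**Remark 3.** Theorems 1 and 2 bound the buffer from both sides. Let $B^*(\delta,\tau)$ be the infimum of the buffers for which $\mathcal C\subset\mathcal V(\delta,\tau)$. Let $B^\circ(\delta,\tau)$ be the infimum of those for which $\mathcal C$ lies in a $(\delta,\tau)$-barrier set. Because $c$ does not depend on $\mathcal S$,
$$B^\circ(\delta',c\tau)\le B^*(\delta,\tau),\qquad B^*(\delta',c\tau)\le B^\circ(\delta,\tau).$$

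### C. From sets to functions

**Theorem 3.** *Under the rank condition, there are constants $c,\tau_0>0$ with the following property. If $\mathcal S\subset\Omega$ is closed, $0<\tau\le\tau_0$ and $\mathcal V(\delta,\tau)\neq\emptyset$, then there is a $(\delta',c\tau)$-bracket CBF*
$$h(x)=\max_{1\le j\le M}\big(R^2-|x-z_j|^2\big) \tag{16}$$
*that is positive on $\mathcal V(\delta,\tau)$. Moreover, $\alpha$ is linear, and (13) is strict on $\{h=0\}$.*

*Proof.* Put $\delta_1=(\delta+\delta')/2$. Theorem 1 gives a $(\delta_1,2T)$-barrier set $\mathcal W\supset\mathcal V(\delta,\tau)$, where $T=c\tau$. The difference $H_{\delta',T}-H_{\delta_1,2T}$ equals
$$(\delta_1-\delta')|p^Tg|+\sum_{I\in\mathcal I'}(2^{|I|-1}-1)T^{|I|-1}|p^TX_I| .$$
By the rank condition, it has a positive minimum over $x\in\Omega$ and $|p|=1$. By uniform continuity, for every small $R>0$,
$$H_{\delta',T}(x,z-x)>0\quad\text{if } z\in\mathcal W \text{ and } |x-z|=\operatorname{dist}(x,\mathcal W)=R. \tag{17}$$

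Using (4), shrink $R$ so that $z\in\mathcal W$ and $|x-z|\le R$ imply $\varrho_{2T}(x,z)\le1/2$. For such points, (3) gives $\mathcal B_T(x)\subset\mathcal B_{2T}(z)\subset\mathcal S$.

Let the $z_j$ form a finite net in $\mathcal W$. If the net is fine enough, then $h>0$ on $\mathcal W$, and $H_{\delta',T}(x,z_j-x)>0$ whenever $h(x)=0$ and $j$ is active. Indeed, a sequence of failures for finer and finer nets would have a limit point that contradicts (17).

By compactness, there are $\eta_1,\eta_2>0$ such that $H_{\delta',T}(x,\nabla h_j)\ge\eta_1$ whenever $|h(x)|\le\eta_2$ and $j$ is active. Choose $\lambda>0$ so that $\lambda\eta_2$ bounds all $|H_{\delta',T}(x,\nabla h_j)|$ on $\{h\ge0\}$. Then (13) holds with $\alpha(h)=\lambda h$ wherever $h>-\min\{\eta_2,\eta_1/\lambda\}$. ∎

## V. Delay and sensing errors

A *causal controller* maps measurement signals $y$ to measurable inputs with $|u|\le\bar u$, so that $u$ on $[0,t)$ depends only on $y$ on $[0,t)$. We call it safe if every closed-loop solution, on any time interval starting at zero, stays in $\mathcal S$.

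**Corollary 1.** *Assume the rank condition. Let $\mathcal S\subset\Omega$ be closed, let $\mathcal C$ be nonempty and compact, and let $0\le\delta_0<\bar u$. The following are equivalent.*

1. *For some $\delta>\delta_0$ and $\tau>0$, we have $\mathcal C\subset\mathcal V(\delta,\tau)$.*
2. *There is a finite maximum $h$ of smooth functions $h_j$, with $\mathcal C\subset\{h\ge0\}\subset\operatorname{Int}\mathcal S$, such that $L_fh_j+(\bar u-\delta_0)|L_gh_j|>0$ on $\{h=0\}$ for all active $j$.*
3. *For some $\delta>\delta_0$ and $\epsilon>0$, each $x_0\in\mathcal C$ has a controller that is safe for $|d|\le\delta$ together with a delay, a sensing error, an initial error and a disturbance added to $\dot x$, all of size $\epsilon$.*
4. *For some $\delta>\delta_0$ and $\epsilon>0$, each $x_0\in\mathcal C$ has a causal controller, fed with $y=x+e$, that is safe for $|d|\le\delta$, $|e|\le\epsilon$ and $|x(0)-x_0|\le\epsilon$.*

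*Proof.* To see that 1 implies 2, decrease $\delta$ and $\tau$ if necessary, and apply Theorem 3 with $\delta'=\delta_0$.

If 2 holds, then by compactness $\{h\ge0\}$ is a $(\delta_1,\tau)$-barrier set for some $\delta_1\in(\delta_0,\bar u]$ and all small $\tau$. Theorem 2(c) gives 3.

A controller can delay its own measurements, so 3 implies 4.

Given 4, feed the controller with $x_0$ for $t<\tau$ and with $x(t-\tau)$ afterwards. For initial states in $\mathcal B_\tau(x_0)$, the sensing error is $O(\tau)$ as long as the state is in $\Omega'$. For small $\tau$ the error is admissible, so the state stays in $\mathcal S$ and never leaves $\Omega'$. This gives 1. ∎

**Remark 4.** Suppose that a Lipschitz feedback with $|k|\le\bar u$ keeps a neighborhood of $\mathcal C$ in $\mathcal S$ for some disturbance bound above $\delta_0$. Then statement 4 holds, because $k(x+e)-k(x)$ is a small input disturbance. Corollary 1 is thus a converse to the construction in [1], and it assumes robustness only in the input channel.

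The rank condition cannot simply be dropped. For $\dot x_1=u+d$, $\dot x_2=0$, $\mathcal C=\{0\}$ and $\mathcal S=[-1,1]^2$, statement 1 holds. Statement 2 fails at a point of $\{h\ge0\}$ where $x_2$ is largest.

Position sensing admits a characterization up to constants. Consider
$$q^{(r)}=F(x)+G(x)(u+d),\qquad x=(q,\dot q,\dots,q^{(r-1)}), \tag{18}$$
where $q\in\mathbb R^m$, $F$ and $G$ are smooth, and $G$ is invertible on $\Omega$. Fully actuated manipulators have this form with $r=2$. We take $s=r$.

The sensor reports $y(t)=q(t-\tau)+e(t)$ for $t\ge\tau$, where $\tau\ge0$ and $|e|\le\epsilon$. Put
$$\tau_*=\max\{\tau,\epsilon^{1/r}\}.$$
Let $\mathcal V(\delta,\tau,\epsilon)$ be the set of $x_0$ for which some causal controller, fed with $y$, is safe for all $|d|\le\delta$, all such $e$ and all $x(0)\in\mathcal B_{\tau_*}(x_0)$.

**Theorem 4.** *For (18) there are constants $c,\tau_0>0$ such that the following holds whenever $\mathcal S\subset\Omega$ is closed and $0<\tau_*\le\tau_0$. The set $\mathcal V(\delta,\tau,\epsilon)$ lies in a $(\delta',c\tau_*)$-barrier set, and every $(\delta,\tau_*/c)$-barrier set lies in $\mathcal V(\delta',\tau,\epsilon)$.*

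*Proof.* Number the blocks of $x$ by $j=0,\dots,r-1$, and put $|x|_T=\max_j|q^{(j)}|/T^{r-j}$. By induction on $|I|$, block $j$ of $X_I$ vanishes if $j<r-|I|$. Likewise, block $r-1-k$ of $\operatorname{ad}_f^kg$ equals $(-1)^kG$. So the rank condition holds.

Divide block $j$ of $Y_T$ by $T^{r-j}$. The resulting matrix is bounded uniformly in $T\le1$, and it contains a block triangular submatrix with diagonal blocks $\pm G$. It therefore has a uniformly bounded right inverse near $\Omega$. Integrating along paths gives
$$C^{-1}|x-z|_T\le\varrho_T(x,z)\le C|x-z|_T \tag{19}$$
for $x\in\Omega$ and small $T$, whenever either distance is at most $1$.

*Necessity.* If $\tau_*=\tau$, take $e=0$ and apply Theorem 1. Otherwise put $T=c_2\epsilon^{1/r}$, with $c_2\le1$. Let $\tilde q(t)$ be the Taylor extrapolation of degree $r-1$ from $x(t-T)$ if $t\ge T$, and from $x_0$ if $t<T$.

For $x(0)\in\mathcal B_T(x_0)$, Taylor's theorem and (19) give $|\tilde q-q|=O(T^r)$ while the state is in $\Omega'$. This is at most $\epsilon$ when $c_2$ is small. Feeding the given controller with $\tilde q(t-\tau)$ therefore yields a safe controller with delay $T$, and Theorem 1 applies.

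*Sufficiency.* Apply Theorem 2(a) at scale $T=\tau_*/c$, with $\hat x_0=x_0$. By (3), the initial error is less than $c$. Take $c$ so small that $t_1>(r+1)\tau_*$.

For $k\ge1$, interpolate the measured values of $q$ at the times $t_k-2\tau_*,\dots,t_k-(r+1)\tau_*$ by a polynomial of degree $r-1$. Let $\hat x_k$ consist of its value and first $r-1$ derivatives at $t_k$. The state has stayed in $\mathcal S$ up to $t_k$, so $q^{(r)}$ is bounded by a constant. Since $\epsilon\le\tau_*^r$, we get $|\hat x_k-x(t_k)|_{\tau_*}=O(1)$. By (19), the error in $\varrho_T$ is $O(c)$, which is at most $c_1$ for small $c$. ∎

**Example 2.** Return to (10), with $\Omega=[-1,1]^2$ and $0\le B\le1$. The nonzero brackets of lengths two and three are
$$X_{01}=(0,-2x_1),\qquad X_{101}=(0,-2),\qquad X_{001}=(0,-6x_1x_2^2).$$
Thus the rank condition holds with $s=3$.

Suppose that $0\in\mathcal V(\delta,\tau)$, and take the barrier set given by Theorem 1. At a point where $x_2$ is largest, $(0,-1)$ is an inward normal. Inequality (12) then gives $B^3\ge x_2^3\ge2(c\tau)^2$.

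Conversely, put $T=\tau/c$ and $b=(2T^2)^{1/3}$. The segment $\{0\}\times[-b,b]$ satisfies $H_{\bar u,T}\ge0$ for all its inward normals. It is therefore a $(\bar u,T)$-barrier set for some $B=b+O(\tau)$, and Theorem 2 gives $0\in\mathcal V(\delta,\tau)$. So the optimal buffer is $\Theta(\tau^{2/3})$, which is much larger than the distance traveled during the delay.

Adding the constant $2B^3$ to $\dot x_2$ makes every controller unsafe. Hence the exponent $s-1$ in Theorem 2(c) cannot be improved for this system.

**Example 3.** A vehicle of unit speed follows a slot that moves at speed $V\le1$:
$$\dot q_1=\cos\psi-V,\qquad \dot q_2=\sin\psi,\qquad \dot\psi=u+d .$$
Here $X_{01}=(\sin\psi,-\cos\psi,0)$ and $X_{101}=(\cos\psi,\sin\psi,0)$, so $s=3$.

At a point of a $(\delta',c\tau)$-barrier set where $q_1$ is smallest, (12) gives
$$V\le\cos\psi-(c\tau)^2|\cos\psi|\le1-(c\tau)^2 .$$
The delay therefore forces a reserve of speed. If $V=1$, an ideal sliding mode without delay holds the slot exactly. With any positive delay and disturbance bound, no controller keeps the state in any compact set. In this case no buffer can replace the bracket terms.

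## VI. Conclusions

For analytic systems, and for smooth systems with the rank condition, safety in a compact set under input disturbances and a small delay is characterized by the delay-free condition (12). The characterization covers all controllers. It is exact up to a constant factor in the delay and an arbitrarily small change in the disturbance bound. Under the rank condition it yields a converse barrier theorem, and for the systems (18) it also covers position errors.

The results have limits. The constants are not optimized, and they deteriorate as $\delta'\to\delta$. The controller (15) uses the bounds on the uncertainties, whereas the feedback in [1] does not. For full-state sensing errors on general systems, Corollary 1 gives only a qualitative equivalence. Finding one controller that is optimal up to constants without knowing these bounds remains open.

## References

[1] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, vol. 3, 2019. arXiv:1803.03035.

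[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] M. Jankovic, "Robust control barrier functions for constrained stabilization of nonlinear systems," *Automatica*, vol. 96, 2018.

[4] T. G. Molnar, A. K. Kiss, A. D. Ames, and G. Orosz, "Safety-critical control with input delay in dynamic environment," *IEEE Trans. Control Syst. Technol.*, vol. 31, 2023.

[5] A. K. Kiss, E. Das, T. G. Molnar, and A. D. Ames, "Integral control barrier functions with input delay: Prediction, feasibility, and robustness," arXiv:2603.24566, 2026.

[6] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, "Guaranteeing safety of learned perception modules via measurement-robust control barrier functions," in *Conf. Robot Learning*, 2020.

[7] R. Nanayakkara, A. D. Ames, and P. Tabuada, "Safety under state uncertainty: Robustifying control barrier functions," arXiv:2508.17226, 2025.

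[8] X. Tan, R. Nanayakkara, P. Tabuada, and A. D. Ames, "A duality-based optimization formulation of safe control design with state uncertainties," arXiv:2603.26999, 2026.

[9] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[10] J. Liu, "Converse barrier functions via Lyapunov functions," arXiv:2007.11086, 2020.

[11] M. Maghenem and M. Ghanbarpour, "A converse robust-safety theorem for differential inclusions," arXiv:2208.11364, 2022.

[12] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[13] Z. Liu, L. Yang, and N. Ozay, "Scalable computation of controlled invariant sets for discrete-time linear systems with input delays," in *Amer. Control Conf.*, 2020.

[14] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.

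[15] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Syst.*, vol. 5, 1992.

[16] E. D. Sontag, "Universal nonsingular controls," *Syst. Control Lett.*, vol. 19, 1992.

[17] H. J. Sussmann, "A continuation method for nonholonomic path-finding problems," in *IEEE Conf. Decision and Control*, 1993.

[18] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[19] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[20] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[21] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[22] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.
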